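# A short proof, and the scope, of the regularity theorem for space-time phase-field fracture optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of the regularity theorem of Khimin, Lankeit, Steinbach and Wick for an optimal control problem constrained by the optimality system of space-time phase-field fracture. Their inf-sup argument is replaced by Riesz representation in the elastic energy scalar product. The same step shows that the hypothesis of the theorem can never be satisfied, so the theorem is true but vacuous. No other hypothesis can repair this, since we prove that no feasible point of the control problem is regular. If the sign constraint on the lower level multiplier is removed, every feasible point is regular. We also give direct proofs of the optimality conditions of the forward problem.

**AMS:** 49K20, 49K27, 74R10, 90C48

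## 1 Introduction

Phase-field models of fracture go back to the variational theory of Francfort and Marigo [3] and its regularization in [2]. Their optimal control is complicated by crack irreversibility, which is an inequality constraint in time. This constraint was penalized in [9], where first order conditions were derived, and second order conditions followed in [4]. A penalized space-time formulation was developed in [6], and a time-incremental complementarity formulation of the forward problem in [7].

The closest earlier work is that of Khimin, Lankeit, Steinbach and Wick [5]. They treat the space-time problem without penalization, as a nonlinear program (NLP) in the framework of [8, 11]. Its Karush-Kuhn-Tucker (KKT) system, without the complementarity equation, then constrains an upper level control problem. Their main theorem [5, Proposition 5.2] says that a non-orthogonality condition on the state implies regularity of the upper level problem. The proof applies the Babuška-Lax-Milgram theorem with different trial and test spaces. It requires a continuity estimate and two inf-sup conditions, one of which involves a case distinction. We know of no other proof.

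Our main objective is a simpler proof, which is given in Theorem 5.2. It uses only Korn's inequality and the Riesz representation theorem. It proves a solvability criterion for individual right hand sides that is valid at every state and contains the result of [5] as a special case.

The proof also determines the scope of that result. The non-orthogonality condition fails at every state (Proposition 5.1), and regularity itself fails at every feasible point (Proposition 5.2). We have not found these two facts in the literature. Failure of this constraint qualification for pointwise constraints in Lebesgue spaces is, however, a familiar phenomenon; see for instance [1].

No result of [5] is assumed, but we borrow three ideas from it: inverting the constraint operator by integration in time, the choice of unknowns that solves three of the four linearized equations, and test functions whose time derivative concentrates on a small set. The projection in our main proof is the classical device of static condensation.

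The paper is organized as follows. Section 2 fixes the spaces and the notion of regularity. Sections 3 and 4 treat the forward problem. Section 5 contains the main theorem, whose proof needs only Sections 2.1 and 3.2. Section 6 draws conclusions.

## 2 Theory for optimization in Banach spaces

### 2.1 Notation

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, let $\Gamma_D,\Gamma_N\subset\partial\Omega$ be disjoint parts of positive length, and let $I=[0,T]$. We use the Hilbert spaces

$$V_u=\{v\in H^1(\Omega;\mathbb R^2): v|_{\Gamma_D}=0\},\qquad V_\varphi=H^2(\Omega),\qquad W=L^2(I,L^2(\Gamma_N;\mathbb R^2)),$$

$$Y_u=L^2(I,V_u),\qquad Y_\varphi=H^1(I,V_\varphi),\qquad Y=Y_u\times Y_\varphi,\qquad Z=V_\varphi\times L^2(I,V_\varphi).$$

Elements of $Y$ are written $\boldsymbol u=(u,\varphi)$ or $w=(w_u,w_\varphi)$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ without index refer to $L^2(I\times\Omega)$. Recall that $Y_\varphi\hookrightarrow L^\infty(I\times\Omega)$. The operator $D\colon Y_\varphi\to Z$ is the isomorphism

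$$D\psi=(\psi(0),-\dot\psi),\qquad D^{-1}(\zeta_1,\zeta_2)(t)=\zeta_1-\int_0^t\zeta_2(s)\,ds .$$

Let $K_2$ be the cone of nonnegative functions in $L^2(I,V_\varphi)$. For $\ell\in L^2(I,V_\varphi^*)$ we write $\ell\ge0$ if $\ell$ is nonnegative on $K_2$. This is equivalent to $\ell(t)\ge0$ for a.e. $t$: test with $\chi_E(t)\psi(x)$, where $E\subset I$ is measurable and $\psi$ runs through a countable dense subset of the nonnegative functions in $V_\varphi$.

Fix $\varepsilon,G_c,\mu>0$, $\lambda>-\frac23\mu$ and $\kappa\in(0,1)$, and put

$$e(v)=\tfrac12(\nabla v+\nabla v^T),\qquad \mathbb Ce=2\mu e+\lambda\operatorname{tr}(e)I_2,\qquad g_\kappa(\varphi)=(1-\kappa)\varphi^2+\kappa .$$

The tensor $\mathbb C$ is symmetric, and $\mathbb Ce:e\ge\frac23\mu|e|^2$ because $(\operatorname{tr}e)^2\le2|e|^2$. Korn's inequality [10, Chapter I, §2] states that $\|v\|_{H^1(\Omega)}\le c\|e(v)\|_{L^2(\Omega)}$ for all $v\in V_u$. For $\bar\varphi\in Y_\varphi$ the function $g_\kappa(\bar\varphi)$ is bounded and at least $\kappa$. Hence

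$$A(v,p):=\big(g_\kappa(\bar\varphi)\mathbb Ce(v),e(p)\big)\quad\text{is an equivalent scalar product on }Y_u. \tag{1}$$

### 2.2 Abstract NLP theory

Consider the problem of minimizing $\mathcal J(y)$ subject to $\mathcal G(y)\in\mathcal K$. Here $\mathcal J\colon\mathcal Y\to\mathbb R$ and $\mathcal G\colon\mathcal Y\to\mathcal Z$ are $C^1$ maps on Banach spaces, and $\mathcal K\subset\mathcal Z$ is a closed convex cone with dual cone $\mathcal K^*$. At a feasible point $\bar y$, the conical hull of $\mathcal K-\mathcal G(\bar y)$ is $\mathcal K+\mathbb R\,\mathcal G(\bar y)$.

**Definition 2.1.** A feasible point $\bar y$ is *regular* if $\mathcal G'(\bar y)\mathcal Y-\mathcal K+\mathbb R\,\mathcal G(\bar y)=\mathcal Z$.

The following result is used only in Section 5.3.

**Theorem 2.2** (Zowe and Kurcyusz [11]). *At a regular local minimizer $\bar y$ there is $\pi\in\mathcal K^*$ with $\mathcal J'(\bar y)=\pi\mathcal G'(\bar y)$ and $\pi\mathcal G(\bar y)=0$.*

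## 3 Phase-field fracture as an energy minimization problem

### 3.1 Problem statement

**Problem 3.1.** Given $\varphi_0\in V_\varphi$ and $q\in W$, minimize

$$f(\boldsymbol u)=\tfrac12\big(g_\kappa(\varphi)\mathbb Ce(u),e(u)\big)+\frac{G_c}{2\varepsilon}\|1-\varphi\|^2+\frac{G_c\varepsilon}{2}\|\nabla\varphi\|^2-(q,u)_{I\times\Gamma_N}$$

over the convex set $M=\{\boldsymbol u\in Y:\varphi(0)=\varphi_0,\ -\dot\varphi\in K_2\}$.

We write $f_q$ when the dependence on $q$ matters.

### 3.2 Derivatives

Since $Y_\varphi\hookrightarrow L^\infty(I\times\Omega)$, the energy is a constant plus a sum of bounded multilinear forms on $W\times Y$ evaluated on the diagonal. It is therefore a continuous polynomial, and in particular of class $C^\infty$. The product rule gives

$$\begin{aligned}
f'(\boldsymbol u)w={}&\big(g_\kappa(\varphi)\mathbb Ce(u),e(w_u)\big)+(1-\kappa)\big(\varphi w_\varphi\mathbb Ce(u),e(u)\big)\\
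&+G_c\varepsilon(\nabla\varphi,\nabla w_\varphi)-\tfrac{G_c}{\varepsilon}(1-\varphi,w_\varphi)-(q,w_u)_{I\times\Gamma_N},\\[4pt]
f''(\boldsymbol u)(h,w)={}&\big(g_\kappa(\varphi)\mathbb Ce(h_u),e(w_u)\big)+2(1-\kappa)\big(\varphi\,\mathbb Ce(u),\,h_\varphi e(w_u)+w_\varphi e(h_u)\big)\\
&+(1-\kappa)\big(h_\varphi w_\varphi\mathbb Ce(u),e(u)\big)+G_c\varepsilon(\nabla h_\varphi,\nabla w_\varphi)+\tfrac{G_c}{\varepsilon}(h_\varphi,w_\varphi).
\end{aligned}\tag{2}$$

### 3.3 Regularity and KKT system

The constraint map of Problem 3.1 has the surjective derivative $w\mapsto Dw_\varphi$, so all feasible points are regular. The multiplier of [5, Proposition 3.2] can in fact be written down without any abstract theory.

**Proposition 3.1.** *For every local minimizer $\bar{\boldsymbol u}$ of Problem 3.1 there is exactly one $\boldsymbol l=(l_1,l_2)\in Z^*$ with*

$$f'(\bar{\boldsymbol u})w=\boldsymbol lDw_\varphi\ \text{ for all }w\in Y,\qquad l_2\ge0,\qquad l_2(\dot{\bar\varphi})=0. \tag{3}$$

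*Proof.* The first equation forces $\boldsymbol l\zeta=f'(\bar{\boldsymbol u})(0,D^{-1}\zeta)$, and we take this as the definition. The displacement is unconstrained, so $f'(\bar{\boldsymbol u})$ vanishes on $Y_u\times\{0\}$ and the first equation holds.

For $k\in K_2$, the point $\boldsymbol u=(\bar u,D^{-1}(\varphi_0,k))$ lies in the convex set $M$. Hence
$$0\le f'(\bar{\boldsymbol u})(\boldsymbol u-\bar{\boldsymbol u})=l_2(k+\dot{\bar\varphi}).$$
The choices $k=0$ and $k=-2\dot{\bar\varphi}$ give $l_2(\dot{\bar\varphi})=0$, and then $l_2\ge0$ follows. ∎

## 4 Further optimality conditions

One family of test functions is used both here and in Proposition 5.2. For $0<\eta<T$ let

$$\theta_\eta(t,x)=\max\{0,\,1-(T-t)/\eta\},\qquad \Theta_\eta=(0,\theta_\eta)\in Y .$$

Then $\theta_\eta(0)=0$ and $\dot\theta_\eta=\eta^{-1}\chi_{(T-\eta,T)}$, so $\|\Theta_\eta\|_Y^2\ge|\Omega|/\eta$.

**Lemma 4.1.** *For fixed $\boldsymbol u,h\in Y$, the numbers $f'(\boldsymbol u)\Theta_\eta$, $f''(\boldsymbol u)(h,\Theta_\eta)$ and $f''(\boldsymbol u)(\Theta_\eta,\Theta_\eta)$ tend to $0$ as $\eta\to0$.*

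*Proof.* By (2) and $\nabla\theta_\eta=0$, each is the integral of a fixed function in $L^1(I\times\Omega)$ against $\theta_\eta$ or $\theta_\eta^2$. Both weights lie between $0$ and $\chi_{[T-\eta,T]}$. ∎

The linearized cone at $\bar{\boldsymbol u}\in M$ is $L=\{h\in Y:h_\varphi(0)=0,\ -\dot h_\varphi\in K_2+\mathbb R\dot{\bar\varphi}\}$.

**Proposition 4.1.** *Let $\bar{\boldsymbol u}\in M$.*

1. *If $\bar{\boldsymbol u}$ is a local minimizer, then $f''(\bar{\boldsymbol u})(h,h)\ge0$ for all $h\in L$ with $f'(\bar{\boldsymbol u})h=0$.*
2. *For every $\gamma>0$ there is $h\in L$ with $f'(\bar{\boldsymbol u})h<\gamma\|h\|_Y$ and $f''(\bar{\boldsymbol u})(h,h)<\gamma\|h\|_Y^2$.*

*Proof.* For the first part, write $-\dot h_\varphi=k+\alpha\dot{\bar\varphi}$ with $k\in K_2$. For small $s>0$,
$$-\partial_t(\bar\varphi+sh_\varphi)=(1-s\alpha)(-\dot{\bar\varphi})+sk\in K_2 .$$
Thus $\bar{\boldsymbol u}+sh\in M$, and Taylor's formula gives the claim. For the second part, take $h=-\Theta_\eta$ with $\eta$ small and use Lemma 4.1. ∎

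In view of (3), the first part is the second order necessary condition of [5, Section 4]. The second part shows that neither of the sufficient conditions examined there holds at any KKT point.

## 5 Upper level NLP with phase-field constraint

### 5.1 Problem statement

Let $\mathcal Y=W\times Y\times Z^*$, with elements $y=(q,\boldsymbol u,\boldsymbol l)$. The first equation of (3) reads $a(y)=0$, where $a\colon\mathcal Y\to Y^*$ is the continuous polynomial

$$a(y)w=f_q'(\boldsymbol u)w-\boldsymbol lDw_\varphi .$$

Its derivative in the direction $\delta y=(\delta q,\delta\boldsymbol u,\delta\boldsymbol l)$, with $\delta\boldsymbol u=(\delta u,\delta\varphi)$, is

$$\big(a'(y)\delta y\big)w=f''(\boldsymbol u)(\delta\boldsymbol u,w)-(\delta q,w_u)_{I\times\Gamma_N}-\delta\boldsymbol l\,Dw_\varphi . \tag{4}$$

In [5] the control problem is posed with $l_2\ge0$, while the linearized system is printed with the signs belonging to $-l_2\ge0$. We cover both by fixing $\sigma\in\{1,-1\}$.

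**Problem 5.1.** Given $\varphi_d\in V_\varphi$, $q_r\in L^2(\Gamma_N;\mathbb R^2)$ and $\nu>0$, minimize

$$\mathcal J(y)=\tfrac12\|\varphi-\varphi_d\|^2+\tfrac\nu2\|q-q_r\|_{I\times\Gamma_N}^2$$

over $y\in\mathcal Y$, subject to

$$\mathcal G(y):=\big(\varphi(0)-\varphi_0,\ a(y),\ -\dot\varphi,\ \sigma l_2\big)\in\mathcal K:=\{(0,0,k_3,k_4):k_3\ge0,\ k_4\ge0\}.$$

The image space is $\mathcal Z=V_\varphi\times Y^*\times L^2(I,V_\varphi)\times L^2(I,V_\varphi^*)$.

### 5.2 Regularity for the upper level NLP

By Definition 2.1, a feasible point $\bar y=(\bar q,\bar{\boldsymbol u},\bar{\boldsymbol l})$ is regular exactly when, for every $z\in\mathcal Z$, there are $\delta y\in\mathcal Y$, $k_3\ge0$, $k_4\ge0$ and $\alpha\in\mathbb R$ with

$$\begin{aligned}
z_1&=\delta\varphi(0), & z_2&=a'(\bar y)\delta y,\\
z_3&=-\delta\dot\varphi-k_3-\alpha\dot{\bar\varphi},\qquad & z_4&=\sigma(\delta l_2+\alpha\bar l_2)-k_4 .
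\end{aligned}\tag{5}$$

For $v\in Y_u$ and $w\in Y$, define

$$b(v,w):=f''(\bar{\boldsymbol u})\big((v,0),w\big)=\Big(e(v),\ \mathbb C\big[g_\kappa(\bar\varphi)e(w_u)+2(1-\kappa)\bar\varphi\,e(\bar u)w_\varphi\big]\Big),$$

$$N:=\{w\in Y:\ b(v,w)=0\text{ for all }v\in Y_u\}.$$

The form $b$ is bounded, being a restriction of $f''(\bar{\boldsymbol u})$, and $b(v,(p,0))=A(v,p)$. The hypothesis of [5, Proposition 5.2] is

$$\mathbb C\big[g_\kappa(\bar\varphi)e(w_u)+2(1-\kappa)\bar\varphi\,e(\bar u)w_\varphi\big]\not\perp\{e(v):v\in Y_u\}\quad\text{for all }w\in Y\setminus\{0\}. \tag{H}$$

In other words, (H) says that $N=\{0\}$. The last sentence of the following theorem is the result of [5].

**Theorem 5.2.** *Let $\bar y\in\mathcal Y$ and $z\in\mathcal Z$, and put*

$$d_z=\big(0,\ (0,D^{-1}(z_1,z_3)),\ (0,\sigma z_4)\big)\in\mathcal Y,\qquad r=z_2-a'(\bar y)d_z\in Y^* .$$

*If $r$ vanishes on $N$, then (5) has a solution. In particular, under (H) the system (5) is solvable for every $z\in\mathcal Z$, so every feasible point satisfying (H) is regular.*

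*Proof.* Take $k_3=0$, $k_4=0$, $\alpha=0$ and $\delta y=d_z+(0,(\delta u,0),0)$. The equations for $z_1,z_3,z_4$ hold for any $\delta u\in Y_u$. By (4), the equation for $z_2$ becomes $b(\delta u,\cdot)=r$.

By (1) and the Riesz representation theorem, there is $\delta u\in Y_u$ with

$$A(\delta u,p)=r(p,0)\quad\text{for all }p\in Y_u .$$

Let $w\in Y$. For the same reason, there is $Pw\in Y_u$ with $A(\cdot,Pw)=b(\cdot,w)$, which means

$$w-(Pw,0)\in N. \tag{6}$$

Since $r$ vanishes on $N$,

$$b(\delta u,w)=A(\delta u,Pw)=r(Pw,0)=r(w).\qquad∎$$

Relation (6) also shows that $N$ is always large.

**Proposition 5.1.** *For every $\bar{\boldsymbol u}\in Y$ and every $\psi\in Y_\varphi$, the space $N$ contains an element with phase-field component $\psi$. Hence no state satisfies (H).*

*Proof.* Apply (6), whose derivation did not involve $r$, to $w=(0,\psi)$. ∎

**Remark 5.3.** Proposition 5.1 by itself proves [5, Proposition 5.2] with a single application of the Riesz theorem, since it shows that the hypothesis is empty. The proof in [5] invokes (H) only for $w_\varphi(0)=0$. That weaker requirement fails too, as $\psi(t,x)=-t$ shows.

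It is natural to look for a satisfiable condition that implies regularity. There is none.

**Proposition 5.2.** *No feasible point of Problem 5.1 is regular. More precisely, if $a(\bar y)=0$, then (5) has no solution for $z=(0,0,0,z_4)$ with $\langle z_4(t),\psi\rangle=\int_\Omega\psi\,dx$.*

*Proof.* For $\ell\in L^2(I,V_\varphi^*)$ put

$$m_\eta(\ell)=\frac1\eta\int_{T-\eta}^T\langle\ell(t),1\rangle\,dt .$$

Then $-\boldsymbol lD\theta_\eta=m_\eta(l_2)$ for every $\boldsymbol l\in Z^*$. Suppose that (5) has a solution, and test the equations $a(\bar y)=0$ and $a'(\bar y)\delta y=0$ with $\Theta_\eta$. By (4) and Lemma 4.1,

$$m_\eta(\bar l_2)=-f_{\bar q}'(\bar{\boldsymbol u})\Theta_\eta\to0,\qquad m_\eta(\delta l_2)=-f''(\bar{\boldsymbol u})(\delta\boldsymbol u,\Theta_\eta)\to0\qquad(\eta\to0).$$

Since $m_\eta(k_4)\ge0$, the equation for $z_4$ gives

$$|\Omega|=m_\eta(z_4)\le\sigma\big(m_\eta(\delta l_2)+\alpha\,m_\eta(\bar l_2)\big)\to0,$$

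a contradiction. ∎

The obstruction disappears when the sign constraint on $l_2$ is removed.

**Proposition 5.3.** *For every $\bar y\in\mathcal Y$ and $z\in\mathcal Z$, the equations for $z_1,z_2,z_3$ in (5) have a solution with $k_3=0$ and $\alpha=0$. Thus, if the constraint $\sigma l_2\ge0$ is deleted from Problem 5.1, every feasible point is regular.*

*Proof.* Construct $\delta y$ as in the proof of Theorem 5.2, now with no assumption on $r$. By the choice of $\delta u$, the defect $\rho=r-b(\delta u,\cdot)$ vanishes on $Y_u\times\{0\}$. Add the functional $\zeta\mapsto-\rho(0,D^{-1}\zeta)$ to $\delta\boldsymbol l$. By (4), this adds $\rho(0,w_\varphi)=\rho(w)$ to $(a'(\bar y)\delta y)w$, so the equation for $z_2$ holds. The equations for $z_1$ and $z_3$ are unaffected. ∎

**Remark 5.4.** Mechanically, $N$ consists of the perturbations that preserve elastic equilibrium to first order under a fixed load. Since $\kappa>0$, the displacement can adjust to any perturbation of the phase-field, and this is why (H) fails. The loss of regularity has a different cause. Stationarity forces $l_2$ to vanish at the final time, in the sense that $m_\eta(l_2)\to0$, whereas regularity requires room for arbitrary perturbations in $L^2(I,V_\varphi^*)$.

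### 5.3 Optimality conditions

For completeness we record the multiplier rule of [5, Proposition 5.3].

**Proposition 5.4.** *At every regular local minimizer $\bar y$ of Problem 5.1 there is $\pi=(\pi_1,\pi_2,\pi_3,\pi_4)\in\mathcal Z^*$ with*

$$\pi_3\ge0,\qquad\pi_4\ge0,\qquad\mathcal J'(\bar y)=\pi\mathcal G'(\bar y),\qquad\pi\mathcal G(\bar y)=0 .$$

*Proof.* The maps $\mathcal J$ and $\mathcal G$ are continuous polynomials, so Theorem 2.2 applies. ∎

**Remark 5.5.** By Proposition 5.2 there are no regular minimizers, so this statement is vacuous as well and does not even need Theorem 2.2. Regularity is only a sufficient condition for the existence of multipliers. We do not decide whether every local minimizer of Problem 5.1 has one.

## 6 Conclusions

The regularity theorem of [5] follows from Riesz representation in the elastic energy scalar product, with no inf-sup estimates. The optimality conditions of the forward problem follow from the invertibility of $D$ and the convexity of the feasible set.

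The short proof also shows that the hypothesis of the regularity theorem is never met, and a ramp function at the final time shows that its conclusion fails at every feasible point. A multiplier rule that applies to minimizers of Problem 5.1 will therefore need a different space for the constraint on $l_2$, or a weaker constraint qualification such as those studied in [1].
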